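\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\SubGrad}{\mathsf{SubGrad}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calD}{\mathcal{D}}

\title{The Subgradient Method Beyond Lipschitz Continuity:\\ A Proof from a Single Iterate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li, Zhao, Zhu, and So proved that the normalized subgradient method has $\mathcal O(\varepsilon^{-4})$ iteration complexity on weakly convex functions with bounded sublevel sets, with no global Lipschitz assumption. They sum a recursion to confine the trajectory, bound every subgradient along it, and sum again. We replace these three stages by the choice of one iterate, namely the one minimizing the Moreau envelope plus a linear penalty on the iteration count. This iterate lies in the initial sublevel set of the envelope, and its next step makes little progress. The standard one-step estimate, applied once, then gives the complexity bound. The argument recovers the full theorem and improves its constant to one that does not depend on the step sizes. The same choice gives a short proof of asymptotic convergence under diminishing step sizes.
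\end{abstract}

\section{Introduction}

We study the problem
\[
\min_{x\in\R^d}\ f(x),
\]
where $f:\R^d\to\R$ is $\rho$-weakly convex for some $\rho\ge0$, meaning that adding $\frac\rho2\|\cdot\|^2$ makes it convex. We assume that the minimum $f^*$ is attained, but $f$ need not be smooth or globally Lipschitz. The normalized subgradient method ($\SubGrad$) takes any $g(x^k)\in\partial f(x^k)$ and moves a prescribed distance $\beta_k>0$:
\begin{equation}\label{eq:method}
x^{k+1}=x^k-\beta_ku^k,\qquad u^k:=\frac{g(x^k)}{\|g(x^k)\|}.
\end{equation}
Its step size is thus $\alpha_k=\beta_k/\|g(x^k)\|$. When $g(x^k)=0$, we put $u^k=0$. Stationarity is measured by the gradient of the Moreau envelope $f_\lambda$, where $\lambda>0$ is fixed and $\lambda\rho<1$. Definitions are recalled in Section~\ref{sec:basic}.

\paragraph{Context and goal.}
For Lipschitz $f$, Davis and Drusvyatskiy \cite{DD18,DD19} showed that the subgradient method achieves $\min_{k\le T}\|\nabla f_\lambda(x^k)\|^2=\mathcal O(1/\sqrt T)$. The main theorem of Li, Zhao, Zhu, and So \cite[Theorem~2]{LZZS} gives the same rate for \eqref{eq:method} when Lipschitz continuity is replaced by boundedness of the sublevel sets. Their proof rests on first confining the whole trajectory to a bounded set. We give a simpler proof, in which the rate does not depend on controlling the trajectory.

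\subsection{The Complexity Bound for the Subgradient Method}

Define the initial gap and the bound for the subgradients on the initial sublevel set by
\[
\Delta:=f_\lambda(x^0)-f^*,\qquad
\sL_0:=\sup\big\{\|g\|:\ g\in\partial f(x),\ f_\lambda(x)\le f_\lambda(x^0)\big\}.
\]

\begin{theorem}[complexity in the weakly convex case]\label{thm:main}
Let $f$ be $\rho$-weakly convex with bounded sublevel sets. Fix $c>0$ and an integer $T\ge0$, and run \eqref{eq:method} with $\beta_k=c/\sqrt{T+1}$ for $k=0,\dots,T$.
\begin{enumerate}
\item[\textup{(a)}] We have
\begin{equation}\label{eq:main}
\min_{0\le k\le T}\|\nabla f_\lambda(x^k)\|^2\le\frac{\sL_0\,\big(\Delta+c^2/(2\lambda)\big)}{c(1-\lambda\rho)\sqrt{T+1}}.
\end{equation}
\item[\textup{(b)}] The set $\calB:=\{x: f_\lambda(x)\le f_\lambda(x^0)+c^2/(2\lambda)\}$ is bounded and contains $x^0,\dots,x^{T+1}$. For every bounded open set $\calB'\supseteq\calB$, the Lipschitz constant $\sL_{\calB'}$ of $f$ on $\calB'$ satisfies $\sL_0\le\sL_{\calB'}<\infty$.
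\end{enumerate}
\end{theorem}

Replacing $\sL_0$ by $\sL_{\calB'}$ in \eqref{eq:main} gives \cite[Theorem~2]{LZZS}, with the same hypotheses and constants.

Unlike $\sL_{\calB'}$, the constant $\sL_0$ is independent of $c$, and it can be much smaller. Take $f(x)=e^{|x|}$ on $\R$. Then $f_\lambda$ is even and convex with the unique minimizer $0$, so $\sL_0=e^{|x^0|}$. On the other hand, $f_\lambda(x)\le f^*+x^2/(2\lambda)$ gives $\calB\supseteq[-c,c]$, so $\sL_{\calB'}\ge e^c$. In this example $|g(x^1)|>\sL_0$ whenever $\beta_0>2|x^0|>0$. Thus \eqref{eq:main} holds even though $\sL_0$ need not bound the subgradients along the trajectory.

\paragraph{The idea.}
Choose the index $k$ minimizing
\[
f_\lambda(x^k)+\frac{k\Delta}{T+1}.
\]
Comparison with index $0$ places $x^k$ in the initial sublevel set, so its subgradient has norm at most $\sL_0$. Comparison with index $k+1$ shows that the next step lowers $f_\lambda$ by at most $\Delta/(T+1)$. These are exactly the two quantities that bound $\|\nabla f_\lambda(x^k)\|$ in the one-step estimate. No recursion is summed to obtain \eqref{eq:main}, and only one subgradient is bounded.

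\subsection{Prior Work}

The closest work is \cite{LZZS}, which builds on \cite{DD19}. There, a recursion for $f_\lambda(x^k)$ is derived from a distance identity, the weak convexity inequality, and a lower bound on $f-f_\lambda$. It is summed once to confine the iterates, and again after all subgradient norms have been replaced by a local Lipschitz constant. The two summations can be merged, but the resulting bound has $\sum_k\alpha_k$ in its denominator, and estimating this sum is what calls for control of the trajectory. Choosing one iterate removes that dependence. The confinement of the trajectory appears below only because it is part of the statement.

Among later results, Zhu, Zhao, and Zhang \cite{ZZZ} develop envelope recursions for composite problems under several bounds on the subgradients, and Gao and Deng \cite{GD} treat stochastic non-Lipschitz problems. Li and Pan \cite{LP} show that the order $\varepsilon^{-4}$ is optimal in high dimension, already for Lipschitz functions.

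The ingredients of our proof are known. Lemma~\ref{lem:step} is the one-step estimate of Davis and Drusvyatskiy \cite[proof of Theorem~2.1]{DD18}, written for normalized steps. We derive it from hypomonotonicity, as they do for the proximal method in \cite[Lemma~2.4]{DD18}. The boundedness of $\calB$ is the observation in \cite[Lemma~2]{LZZS}. Both are proved below. Minimizing a function plus a linear penalty is the device of Ekeland's variational principle \cite{Eke}. That principle has been used in algorithm analysis to find nearly stationary points close to an iterate \cite{DIL}, whereas we apply the device to the iteration index. For convex $f$, the analyses of Shor \cite{Shor}, Nesterov \cite{Nes}, and Grimmer \cite{Gri} also single out one iterate, which they find by summing a distance recursion. Our contribution is the choice of iterate in the weakly convex setting, together with the constant $\sL_0$ that it yields.

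\subsection{Basic Notions}\label{sec:basic}

Write $\phi:=f+\frac\rho2\|\cdot\|^2$. The subdifferential of $f$ is $\partial f(x):=\partial\phi(x)-\rho x$, where $\partial\phi$ is the convex subdifferential. The subgradient inequality for $\phi$ and the monotonicity of $\partial\phi$ read
\begin{align}
f(y)&\ge f(x)+\langle g,y-x\rangle-\tfrac\rho2\|y-x\|^2,\label{eq:sub}\\
\langle g-v,x-y\rangle&\ge-\rho\|x-y\|^2,\label{eq:mono}
\end{align}
for $g\in\partial f(x)$ and $v\in\partial f(y)$. Property \eqref{eq:mono} is called hypomonotonicity.

A finite convex function on $\R^d$ is Lipschitz on every bounded set \cite[Theorem~10.4]{Roc}, and hence so is $f$. Let $\sL_{\mathcal U}$ be the Lipschitz constant of $f$ on a bounded open set $\mathcal U$. Taking $y=x+tg$ in \eqref{eq:sub} and letting $t\downarrow0$ gives
\begin{equation}\label{eq:lip}
\|g\|\le\sL_{\mathcal U}<\infty\qquad\text{for } x\in\mathcal U,\ g\in\partial f(x).
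\end{equation}

The Moreau envelope is
\begin{equation}\label{eq:env}
f_\lambda(x):=\min_{y}\Big\{f(y)+\frac1{2\lambda}\|x-y\|^2\Big\}\ \ge f^*.
\end{equation}
For $\lambda\rho<1$, the minimizer $\widehat x$ is unique, $f_\lambda$ is continuously differentiable, and
\begin{equation}\label{eq:grad}
\nabla f_\lambda(x)=\frac{x-\widehat x}{\lambda}\in\partial f(\widehat x).
\end{equation}
The equality is the classical gradient formula \cite[Lemma~2.2]{DD19}. The inclusion is the optimality condition for \eqref{eq:env}.

\section{Proofs of the Complexity Results}

We first record the estimate for one step.

\begin{lemma}[one step of $\SubGrad$]\label{lem:step}
Every step of \eqref{eq:method} satisfies
\begin{equation}\label{eq:step}
(1-\lambda\rho)\|\nabla f_\lambda(x^k)\|^2\le\|g(x^k)\|\left(\frac{f_\lambda(x^k)-f_\lambda(x^{k+1})}{\beta_k}+\frac{\beta_k}{2\lambda}\right).
\end{equation}
In particular, the step raises $f_\lambda$ by at most $\beta_k^2/(2\lambda)$.
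\end{lemma}

\begin{proof}
Drop the index $k$ and put $v=\nabla f_\lambda(x)$. By \eqref{eq:grad}, $x-\widehat x=\lambda v$ and $v\in\partial f(\widehat x)$. So \eqref{eq:mono} with $y=\widehat x$ gives
\[
(1-\lambda\rho)\|v\|^2\le\langle g,v\rangle=\|g\|\,\langle u,v\rangle .
\]
Using $y=\widehat x$ as a competitor in the definition of $f_\lambda(x-\beta u)$ gives
\[
f_\lambda(x-\beta u)-f_\lambda(x)\le\frac{\|\lambda v-\beta u\|^2-\|\lambda v\|^2}{2\lambda}\le\frac{\beta^2}{2\lambda}-\beta\langle u,v\rangle .
\]
Eliminating $\langle u,v\rangle$ yields \eqref{eq:step}. The last claim follows because $\langle u,v\rangle\ge0$, by the first display if $g\ne0$ and trivially if $g=0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

(a) Let $k$ be the smallest minimizer of
\[
e_j:=f_\lambda(x^j)+\frac{j\Delta}{T+1},\qquad j=0,\dots,T+1.
\]
Since $e_{T+1}\ge f^*+\Delta=e_0$, we have $k\le T$. From $e_k\le e_0$ and $\Delta\ge0$ we get $f_\lambda(x^k)\le f_\lambda(x^0)$, so $\|g(x^k)\|\le\sL_0$. From $e_k\le e_{k+1}$ we get $f_\lambda(x^k)-f_\lambda(x^{k+1})\le\Delta/(T+1)$. At this index, \eqref{eq:step} therefore gives
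\[
(1-\lambda\rho)\|\nabla f_\lambda(x^k)\|^2\le\sL_0\left(\frac{\Delta}{(T+1)\beta_k}+\frac{\beta_k}{2\lambda}\right)=\frac{\sL_0\,\big(\Delta+c^2/(2\lambda)\big)}{c\sqrt{T+1}}.
\]

(b) By Lemma~\ref{lem:step}, each of the $T+1$ steps raises $f_\lambda$ by at most $c^2/(2\lambda(T+1))$, so the iterates lie in $\calB$. If $f_\lambda(x)\le s$, then \eqref{eq:env} gives $f(\widehat x)\le s$ and $\|x-\widehat x\|^2\le2\lambda(s-f^*)$. Thus every sublevel set of $f_\lambda$, including $\calB$, is bounded. Finally, $\calB'$ contains $\{x:f_\lambda(x)\le f_\lambda(x^0)\}$, so $\sL_0\le\sL_{\calB'}<\infty$ by \eqref{eq:lip}. \qed

\subsection{The Convex Case}

For completeness we include the convex companion result \cite[Theorem~1]{LZZS}. It concerns the average of all iterates, and we claim no simplification here. The proof is the classical computation \cite{Shor,Nes,LZZS}.

\begin{proposition}[complexity in the convex case]
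Let $f$ be convex with a minimizer $x^*$, let $R=\|x^0-x^*\|$, and take $\beta_k=\beta:=c/\sqrt{T+1}$. Then $x^0,\dots,x^T$ lie in $\calA:=\{x:\|x-x^*\|^2\le R^2+c^2\}$. For every bounded open set $\calA'\supseteq\calA$, their average $\tilde x^T$ satisfies
\[
f(\tilde x^T)-f^*\le\frac{\sL_{\calA'}(R^2/c+c)}{2\sqrt{T+1}}.
\]
\end{proposition}

\begin{proof}
Put $h_k=\langle u^k,x^k-x^*\rangle$. Convexity gives $f(x^k)-f^*\le\|g(x^k)\|h_k$ and $h_k\ge0$. Expanding the squares in \eqref{eq:method}, we get
\[
\|x^n-x^*\|^2+2\beta\sum_{k<n}h_k\le R^2+c^2,\qquad 0\le n\le T+1.
\]
Hence the iterates lie in $\calA$, and $f(x^k)-f^*\le\sL_{\calA'}h_k$ by \eqref{eq:lip}. Now take $n=T+1$ and apply Jensen's inequality.
\end{proof}

\section{Convergence with Diminishing Step Sizes}

The same choice of iterate, made on each tail of the trajectory, proves \cite[Theorem~3]{LZZS}. The proof given there establishes $\sum_k\beta_k\|\nabla f_\lambda(x^k)\|^2<\infty$, splits the indices by the size of $\nabla f_\lambda(x^k)$, and invokes the Lipschitz continuity of $\nabla f_\lambda$. We need none of these steps.

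\begin{theorem}[convergence in the weakly convex case]
Let $f$ be $\rho$-weakly convex with bounded sublevel sets, and let $\sum_k\beta_k=\infty$ and $\sum_k\beta_k^2\le\mathfrak b<\infty$. Then the iterates of \eqref{eq:method} stay in the compact set $\calD:=\{x:f_\lambda(x)\le f_\lambda(x^0)+\mathfrak b/(2\lambda)\}$, and $\nabla f_\lambda(x^k)\to0$. Each accumulation point $\bar x$ of the iterates satisfies $0\in\partial f(\bar x)$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:step}, the sequence $f_\lambda(x^k)-\sum_{i<k}\beta_i^2/(2\lambda)$ is nonincreasing, and it is bounded below. So the iterates lie in $\calD$ and $f_\lambda(x^k)$ converges. The set $\calD$ is closed, and it is bounded by the proof of Theorem~\ref{thm:main}(b). By \eqref{eq:lip}, the subgradients of $f$ on $\calD$ have norm at most some $\sL<\infty$.

Fix $\theta>0$ and put $e_j:=f_\lambda(x^j)+\theta\sum_{i<j}\beta_i$. Since $e_j\to\infty$, for each $m$ there is an index $k=k(m)$ minimizing $e_j$ over $j\ge m$. From $e_k\le e_m$ we get
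\[
\theta\|x^k-x^m\|\le\theta\sum_{m\le i<k}\beta_i\le f_\lambda(x^m)-f_\lambda(x^k)\longrightarrow0\qquad(m\to\infty).
\]
From $e_k\le e_{k+1}$ and \eqref{eq:step} we get
\[
(1-\lambda\rho)\|\nabla f_\lambda(x^k)\|^2\le\sL\Big(\theta+\frac{\beta_k}{2\lambda}\Big).
\]
Since $\beta_{k(m)}\to0$ and $\nabla f_\lambda$ is uniformly continuous on $\calD$, it follows that
\[
\limsup_{m\to\infty}\|\nabla f_\lambda(x^m)\|^2\le\frac{\sL\theta}{1-\lambda\rho}.
\]
Letting $\theta\downarrow0$ proves $\nabla f_\lambda(x^m)\to0$. At an accumulation point $\bar x$ we then have $\nabla f_\lambda(\bar x)=0$, so $0\in\partial f(\bar x)$ by \eqref{eq:grad}.
\end{proof}

\section{Conclusion and Discussion}

The complexity bound for $\SubGrad$ on non-Lipschitz weakly convex functions follows from the one-step estimate at a single well-chosen iterate, and it involves only the subgradients on the initial sublevel set of $f_\lambda$. The proof of \eqref{eq:main} uses the update rule only through \eqref{eq:step}, so it applies to any method satisfying that inequality. It does not directly cover stochastic methods, because their one-step estimate holds in conditional expectation, while the chosen index depends on the future of the trajectory.

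\end{document}
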